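\documentclass[a4paper,11pt]{article}

\usepackage{natbib}
\usepackage{amsmath,amssymb}
\usepackage[margin=25mm]{geometry}
\usepackage{hyperref}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\TC}{\mathrm{TC}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Learning multi-view mixtures and mixtures of trees of unknown structure in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how to learn a mixture of $k$ distributions on $n$ variables with $q$ values each, when every component has its own unknown dependence structure. Examples are multi-view mixtures whose views are not given, and mixtures of trees. Existing polynomial-time algorithms need the structure to be known or the components to be nondegenerate. We show that neither is necessary. If each component has treewidth at most $w$, the mixture can be learned within total variation distance $\epsilon$ from $(nq/\epsilon)^{\poly(k,w)}$ samples and operations. The graphs may differ between components and have unbounded degree. No separation, rank, positivity or faithfulness condition is imposed. The hypothesis is improper, and it can be evaluated and sampled efficiently. The proof shows that, around any configuration, fixing $\poly(k,w)$ variables leaves groups of almost identical components, and that each group can be isolated by functions of few variables. It also follows that such a mixture is determined by its marginals of order $\poly(k,w)$.
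\end{abstract}

\section{Introduction}

A distribution $P$ of $n$ discrete variables $X_1,\dots,X_n$ is a mixture with $k$ components if
\begin{equation} \label{eq:mix}
 P=\sum_{h=1}^k \alpha_h P_h ,
\end{equation}
where the $P_h$ are distributions and the weights $\alpha_h$ are nonnegative and sum to one. Learning $P$ from samples is feasible only when the components are simple, and simplicity is usually expressed through independence. Several cases are well understood. When all variables are independent within each component, polynomial-time algorithms need no further assumption \citep{Freund-1999,Cryan-2001,Feldman-2008,Chen-2019}. For binary variables, the exponent of $n/\epsilon$ is $O(k^3)$ in the work of Feldman et al.\ and $O(k^2)$ in that of Chen and Moitra. When the variables form \emph{known} groups, called views, that are independent within each component, one has co-training \citep{Blum-1998}, identifiability theorems \citep{Allman-2009}, and spectral algorithms under rank conditions or smoothing \citep{Anandkumar-2012a,Bhaskara-2014}. Unknown structure has mostly been studied for a single component, either a tree \citep{Chow-1968,Daskalakis-2021,Bhattacharyya-2023} or a strongly connected model of bounded treewidth \citep{Narasimhan-2004,Chechetka-2007}.

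Our subject is the case in which there are several components and the structure of each is unknown. It covers latent class models whose views must be found and may vary with the class \citep{Marbac-2015}, as well as the mixtures of trees of \citet{Meila-2000}. Both are usually fitted by local or stochastic search. The closest guarantee is due to \citet{Anandkumar-2012b}, who recover mixtures of trees when some variable is isolated in every component, the alphabet is larger than the number of components, and certain rank and spectral conditions hold. Whether these models can be learned in polynomial time without such conditions, as mixtures of product distributions can, has to our knowledge remained open even for two trees on binary variables.

The difficulty is circular. The structure of a component can be read from its marginals, but the usual way to obtain these marginals relies on independence relations that hold in all components, and the components may have no nontrivial split into views in common. Moreover, a mixture of two Markov chains can have a family of decompositions of dimension $n$, so no short list of guesses need contain the true components.

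We prove that every mixture of $k$ distributions of treewidth at most $w$ can nevertheless be learned within total variation distance $\epsilon$ in time $(nq/\epsilon)^{\poly(k,w)}$, where $q$ is the size of the alphabet (Theorem~\ref{th:main}). Trees have $w=1$, and views of at most $w+1$ variables give treewidth at most $w$. The main step is structural (Theorem~\ref{th:struct}). Every configuration lies in a cell, defined by fixing $\poly(k,w)$ variables, on which the components fall into groups with two properties: the members of a group nearly coincide, and the marginals of each group can be extracted from those of $P$. We learn $P$ on such cells and assemble the pieces. Three ideas come from earlier work on mixtures. \citet{Feldman-2008} guess a few parameters on a grid and test the resulting hypotheses, \citet{Chen-2019} condition on a few variables to simplify a degenerate mixture, and \citet{Anandkumar-2012b} condition on separators to make variables independent within all components.

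The paper proceeds as follows. Section~\ref{s:tw} contains the tools on bounded treewidth. Section~\ref{s:mf} states the structural theorem, and Section~\ref{s:inf} turns it into a learning procedure. Section~\ref{s:toy} illustrates it on two examples, and Section~\ref{s:disc} discusses its limits. Proofs are in the appendices.

\section{Treewidth, independence and local marginals} \label{s:tw}

We first fix notations (Section~\ref{ss:not}). We then show how one component is recovered from its small marginals (Section~\ref{ss:one}), and give two combinatorial results that handle several graphs together (Section~\ref{ss:sev}).

\subsection{Notations} \label{ss:not}

Let $V=\{1,\dots,n\}$ and let $\Sigma$ be an alphabet of size $q\geq2$. For $x\in\Sigma^V$ and $S\subseteq V$, $x_S$ is the restriction of $x$ to $S$. The event $s=\{X_S=x_S\}$ is a \emph{cell of order} $|S|$, and $\one_s$ is its indicator. We identify a measure with its mass function and write $\|f\|_1=\sum_x|f(x)|$, so that total variation distance is half of $\|\cdot\|_1$. The conditional distribution $P(\cdot\mid x_S)$ is viewed either on $\Sigma^{V\setminus S}$ or on the cell. Entropy $H$ and mutual information $I$ use natural logarithms and take sets of indices as arguments. Running times count operations on real numbers, logarithms included.

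A \emph{tree decomposition of width $w$} is a rooted tree whose nodes carry subsets of $V$ of size at most $w+1$, called bags, such that the nodes containing any given $v$ form a nonempty subtree. The highest of these nodes is the \emph{top} of $v$. The associated graph $G$ joins two variables when they share a bag. A distribution has \emph{treewidth at most $w$} if, for some such decomposition, it is proportional to a product of nonnegative functions that each depend on one bag. It is \emph{positive} if it has full support. We state intermediate results for positive distributions and remove this restriction by continuity.

We use the following standard facts \citep{Lauritzen-1996,Robertson-1986}.
\begin{itemize}
 \item[(F1)] If $R$ is a union of connected components of $G-B$, then $X_R$ is independent of $X_{V\setminus(R\cup B)}$ given $X_B$.
 \item[(F2)] Conditioning on $X_T=x_T$ leaves a distribution of treewidth at most $w$. If $V\setminus T$ is ordered by the depth of the tops, each $v$ has a set $\pa(v)$ of at most $w$ predecessors such that $X_v$ is independent of its other predecessors given $X_{\pa(v)\cup T}$.
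 \item[(F3)] A tree with nonnegative node weights has a node whose removal leaves parts of at most half the total weight. Hence, for every $S\subseteq V$, there is a bag $Z$ such that each connected component of $G-Z$ contains at most $|S|/2$ elements of $S$.
\end{itemize}
Throughout, we set
\[
 \ell=3w+6,\qquad L=6n^2q^{\ell}.
\]
The \emph{local marginals} of a distribution are the probabilities of its cells of order at most $\ell$.

\subsection{Recovering one component from its local marginals} \label{ss:one}

We will not have samples from an individual component, only approximate values of its local marginals. The next result shows that these suffice.

\begin{proposition} \label{prop:one}
 There is a deterministic algorithm that takes $\theta\in(0,1]$ and a table assigning a number in $[0,1]$ to each cell of order at most $\ell$ on at most $n$ variables. In time $(nq)^{O(\ell)}$, it returns a distribution $Q$ that can be evaluated and sampled in time $(nq)^{O(\ell)}$. If the table is entrywise within $\theta$ of the local marginals of a positive distribution $P$ of treewidth at most $w$, then $\|Q-P\|_1\leq L\theta^{1/4}$.
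\end{proposition}

The proof is in Appendix~\ref{an:one}. For each small set $T$, it splits the other variables into blocks that are nearly independent given $X_T$. The blocks are obtained as the common refinement of all bipartitions that survive a test of independence, the estimator used by \citet{Marrelec-2023} for Gaussian data. That tests on few variables are enough under bounded treewidth was observed by \citet{Chechetka-2007}. The partitions are then combined by the balanced-separator recursion of \citet{Robertson-1995}.

Running the algorithm on one table that approximates two distributions gives the following.

\begin{corollary} \label{cor:two}
 Let $P$ and $P'$ be positive and of treewidth at most $w$, possibly with different graphs. If their local marginals differ by at most $\theta\in(0,1]$, then $\|P-P'\|_1\leq2L\theta^{1/4}$.
\end{corollary}

\subsection{Several graphs at once} \label{ss:sev}

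From now on, each $P_h$ has treewidth at most $w$, with its own decomposition and graph $G_h$. Set
\[
 \kappa=(k^2+1)k(w+1),\qquad c=2\kappa+w+1.
\]

\begin{definition}
 A set $A\subseteq V$ is \emph{tidy} if, for every $h$, every connected component of $G_h-A$ has at most $c$ neighbors in $G_h$.
\end{definition}

After conditioning on a tidy set, the law of each remaining variable under each $P_h$ depends on at most $c$ of the fixed values. Adding variables to achieve this in one graph may spoil it in another, but the repairs end quickly (see Appendix~\ref{an:tidy}).

\begin{proposition} \label{prop:tidy}
 Every $A\subseteq V$ is contained in a tidy set of size at most $(1+k^{-2})|A|$.
\end{proposition}

A related statement for two trees is the ordering lemma of \citet{Daskalakis-2017}. Our second tool is a known duality between packing and covering.

\begin{proposition}[\citealp{Alon-2002}] \label{prop:alon}
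 Let $\mathcal{H}$ be a family of nonempty subgraphs of a graph of treewidth at most $w$, each with at most $d$ connected components. If at most $m$ members of $\mathcal{H}$ can be pairwise vertex-disjoint, then some set of at most $2(w+1)d^2m$ vertices meets all members.
\end{proposition}

We apply it to the disjoint union $\Gamma$ of $G_1,\dots,G_k$, which has $k$ copies of each variable. Unlike the superposition of the $G_h$, the graph $\Gamma$ always has treewidth at most $w$.

\section{Merging and filtering components} \label{s:mf}

This section defines the local objects that distinguish components (Section~\ref{ss:def}) and uses them to describe a mixture on a suitable cell (Section~\ref{ss:rel}). We need the constants
\begin{gather*}
 d=k\ell,\qquad b=dc,\qquad M=2d+1,\qquad p=k^2M,\\
 m=p^2\bigl(d(w+1)+kb\bigr)+1,\qquad D=2k^2(w+1)d^2m+pb.
\end{gather*}
They are polynomials in $k$ and $w$, and do not depend on $n$ or $q$. The number of cells of order at most $D$ is at most $N=(nq+1)^D$.

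\subsection{Definitions} \label{ss:def}

Assume that the $P_h$ are positive, and fix $x\in\Sigma^V$ and $\rho\in(0,1/(4k)]$.

\begin{definition}
 A \emph{probe} is a triple $(U,u,B)$ with $U,B\subseteq V$ disjoint, $1\leq|U|\leq\ell$, $|B|\leq b$ and $u\in\Sigma^U$. Its \emph{response} in component $h$ is
 \[
  a_h=P_h(X_U=u\mid X_B=x_B).
 \]
 Let $R_h$ be the union of the connected components of $G_h-B$ that meet $U$. The \emph{region} of the probe is the subgraph of $\Gamma$ induced by the sets $R_h$, each in its own copy of $V$. The probe \emph{avoids} $A\subseteq V$ if no $R_h$ meets $A$.
\end{definition}

A region has at most $d$ connected components. By (F1), the responses do not change when we also condition on variables that the probe avoids.

\begin{definition}
 Let $\Lambda=\rho^{-k^2}$. A \emph{filter} is a product of at most $k-1$ functions of the form
 \[
  z\,\one_{\{X_U=u\}}+z'\,\one_{\{X_U\neq u\}},\qquad |U|\leq\ell,\quad |z|,|z'|\leq\Lambda.
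 \]
 The empty product is the constant $1$.
\end{definition}

Responses and regions depend on the unknown components and are used only in the analysis. Filters do not, so an algorithm can enumerate them once $z$ and $z'$ are rounded.

\subsection{Relating a mixture to its components} \label{ss:rel}

\begin{theorem} \label{th:struct}
 Let $P_1,\dots,P_k$ be positive and of treewidth at most $w$, and let $\rho\in(0,1/(4k)]$. For every $x\in\Sigma^V$, there are sets $A\subseteq S\subseteq V$ with $|S|\leq D$, and a partition of $\{1,\dots,k\}$ into groups, such that every group $K$ has the following properties.
 \begin{itemize}
  \item[(i)] It has a representative $r\in K$ such that, for all $h\in K$,
  \[
   \|P_h(\cdot\mid x_A)-P_r(\cdot\mid x_A)\|_1\leq2L\rho^{1/4}.
  \]
  \item[(ii)] It has filters $g_1,\dots,g_M$ such that, for every $W\subseteq V\setminus S$ with $|W|\leq\ell$, at least $d+1$ of the indices $i$ satisfy
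  \begin{equation} \label{eq:filter}
   \bigl|\E_{P_h}[g_i\mid X_S=x_S,\,X_W=y]-\one_{\{h\in K\}}\bigr|\leq2k\rho
   \qquad\text{for all $h$ and $y$.}
  \end{equation}
 \end{itemize}
\end{theorem}

The proof is in Appendix~\ref{an:struct}. Informally, consider the probes to which two components respond differently. If many of them have disjoint regions, they behave as independent views and yield filters. If not, Proposition~\ref{prop:alon} gives a few variables that meet all their regions, and the two components nearly coincide once a tidy set containing these variables is fixed. A given filter may fail for some $W$, but more than half of the $M=2d+1$ filters work for each $W$. A median therefore removes the need to know which ones.

For later use, let $s=\{X_S=x_S\}$, let $\alpha_h$ be real numbers with $\sum_h|\alpha_h|\leq1$, and define
\begin{equation} \label{eq:mu}
 \mu_K=\one_s\sum_{h\in K}\alpha_hP_h,\qquad
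 \beta_K=P_r(x_S\mid x_A)\sum_{h\in K}\alpha_hP_h(x_A).
\end{equation}
On $s$ we have $P_h=P_h(x_A)\,P_h(\cdot\mid x_A)$. Replacing $P_h(\cdot\mid x_A)$ by $P_r(\cdot\mid x_A)$ and using (i) gives
\begin{equation} \label{eq:merge}
 \|\mu_K-\beta_KP_r(\cdot\mid x_S)\|_1\leq2L\rho^{1/4}.
\end{equation}
A first consequence concerns identifiability (see Appendix~\ref{an:ident}).

\begin{corollary} \label{cor:ident}
 There is a polynomial $D'(k,w)$ such that two mixtures of $k$ distributions of treewidth at most $w$ are equal whenever they agree on all cells of order at most $D'(k,w)$. The $2k$ graphs may all differ, and the components need not be positive.
\end{corollary}

\section{Inference} \label{s:inf}

The procedure builds a list of candidates on each cell (Section~\ref{ss:cand}), discards the inaccurate ones (Section~\ref{ss:comp}), and assembles the rest (Section~\ref{ss:sum}). Given $\epsilon,\delta\in(0,1/2)$, it uses the tolerances
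\begin{equation} \label{eq:par}
 \eta=\frac{\epsilon}{24N^2},\qquad
 \sigma=\Bigl(\frac{\eta}{3kL}\Bigr)^8,\qquad
 \rho=\Bigl(\frac{\sigma}{3kL}\Bigr)^4,\qquad
 \theta=4\sqrt{\sigma}.
\end{equation}

\subsection{Candidates on one cell} \label{ss:cand}

A \emph{grid filter} is a filter in which all values $z,z'$ are integer multiples of $\rho/(k\Lambda^k)$. Consider a cell $s=\{X_S=x_S\}$ of order at most $D$, a grid filter $g$, a set $W\subseteq V\setminus S$ with $|W|\leq\ell$, and $y\in\Sigma^W$. From a first sample, we compute the empirical mean $\hat e(s,g,W,y)$ of $g\,\one_s\one_{\{X_W=y\}}$. The sample is taken large enough that, with probability at least $1-\delta/4$, all these means are within $\rho$ of their expectations.

For every such cell $s$ and every $M$-tuple $(g_1,\dots,g_M)$ of grid filters, we do the following.
\begin{enumerate}
 \item Let $t(W,y)$ be the median over $i$ of $\hat e(s,g_i,W,y)$.
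 \item Let $\hat\beta$ be the value of $t$ for $W=\emptyset$, clipped to $[0,1]$. Discard the tuple if $\hat\beta=0$.
 \item Clip the entries of $t/\hat\beta$ to $[0,1]$ and apply Proposition~\ref{prop:one} to this table, on the variables $V\setminus S$, with parameter $\theta$. Its output, placed on $s$ and multiplied by $\hat\beta$, is called a \emph{piece}.
\end{enumerate}
A \emph{candidate on $s$} is a sum of at most $k$ pieces on $s$. Repetitions and the empty sum are allowed. A candidate $Q$ on $s$ is \emph{accurate} if $\|Q-\one_sP\|_1\leq\eta$.

\begin{proposition} \label{prop:cover}
 Assume that the components are positive and that all empirical means are within $\rho$ of their expectations. Then the cells that carry an accurate candidate cover $\Sigma^V$.
\end{proposition}

This is proved in Appendix~\ref{an:cover}.

\subsection{Comparing candidates} \label{ss:comp}

Some cells may carry no accurate candidate, so it is not enough to select the best candidate on each cell. We instead compare candidates across cells, using the Scheff\'e sets of \citet{Devroye-2001}. For a candidate $Q$ on $s$ and a candidate $Q'$ on $s'$, let
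\begin{equation} \label{eq:scheffe}
 E^+=s\cap s'\cap\{Q>Q'\},\qquad E^-=s\cap s'\cap\{Q\leq Q'\}.
\end{equation}
We estimate $P(E^\pm)$ from a second, independent sample, and $Q(E^\pm)$ by simulating from $Q$. The sample sizes are such that, with probability at least $1-\delta/4$, all estimates are within $\eta$. The candidate $Q$ is \emph{accepted} if, for every candidate $Q'$ on every cell and for both signs, the estimates of $P(E^\pm)$ and $Q(E^\pm)$ differ by at most $3\eta$.

\subsection{Summary of the procedure} \label{ss:sum}

List the cells $s_1,s_2,\dots$ that carry an accepted candidate, and keep one accepted candidate $Q_j$ on each $s_j$. The output is
\begin{equation} \label{eq:out}
 F(x)=Q_{j(x)}(x),\qquad j(x)=\min\{j:x\in s_j\},
\end{equation}
with $F(x)=0$ if $x$ lies in none of these cells.

\begin{theorem} \label{th:main}
 Let $P$ be any mixture of $k$ distributions of treewidth at most $w$ on $\Sigma^n$. Given $k$, $w$, $\epsilon$, $\delta$ and independent samples from $P$, the procedure uses
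 \[
  (nq/\epsilon)^{\poly(k,w)}\log(1/\delta)
 \]
 samples and operations. With probability at least $1-\delta$, the following hold:
 \begin{itemize}
  \item $\|F-P\|_1\leq\epsilon$, and $\hat P=F/\|F\|_1$ is within total variation distance $\epsilon$ of $P$;
  \item $F$ can be evaluated in time $(nq/\epsilon)^{\poly(k,w)}$, and $\hat P$ can be sampled in the same expected time.
 \end{itemize}
\end{theorem}

The proof is in Appendix~\ref{an:main}. A product of distributions of treewidth at most $w$ on disjoint sets of variables has treewidth at most $w$. The theorem therefore covers both models of the introduction.

\begin{corollary}
 For fixed $k$ and $w$, the following classes can be learned in total variation distance in time polynomial in $n$, $q$ and $1/\epsilon$:
 \begin{itemize}
  \item mixtures of $k$ tree-structured distributions, each on its own unknown tree;
  \item multi-view mixtures with $k$ classes, each with its own unknown partition into views, provided that the class-conditional law of each view has treewidth at most $w$. This allows arbitrary laws on views of at most $w+1$ variables.
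 \end{itemize}
\end{corollary}

\section{Toy examples} \label{s:toy}

The two examples below show why Theorem~\ref{th:struct} has two parts.

\subsection{Views that depend on the class}

Let $n\geq6$ be even, $\Sigma=\{-1,1\}$ and $0<\omega<1$. With indices taken modulo $n$, set
\[
 P_1(x)=\prod_{i=1}^{n/2}\frac{1+\omega x_{2i-1}x_{2i}}{4},\qquad
 P_2(x)=\prod_{i=1}^{n/2}\frac{1+\omega x_{2i}x_{2i+1}}{4}.
\]
Each class has views of size two, but the two graphs together form a cycle. No split into views is valid for both classes, no variable is isolated, and no single variable carries information on the class.

Given $x$, take $U=\{2i-1,2i\}$, $B=\{2i-2,2i+1\}$ and $u=(x_{2i-2},x_{2i+1})$. This probe has $R_1=R_2=U$, $a_1\leq(1+\omega)/4$ and $a_2=(1+\omega)^2/4$. Given $X_B=x_B$ and any other variables outside $U$, the function $(\one_{\{X_U=u\}}-a_2)/(a_1-a_2)$ has mean $1$ under $P_1$ and mean $0$ under $P_2$. There are $n/2$ such probes with disjoint regions, which is the situation exploited in part (ii).

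\subsection{A change point}

Let $\Sigma=\{0,1\}$, and let $X$ consist of $\tau$ zeros followed by $n-\tau$ ones, where $\tau$ is random. Whatever the law of $\tau$, $X$ is a Markov chain. A mixture of two such chains is again of this form. If its law of $\tau$ has full support, it has an $n$-dimensional family of decompositions into two chains with weights $1/2$. The components therefore cannot be recovered.

However, if $x$ changes value after position $i$, the cell $\{X_i=0,X_{i+1}=1\}$ determines the whole configuration. All components that give it positive mass coincide on it. This is the merging described in part (i), and it explains why we let the cell depend on $x$.

\section{Discussion} \label{s:disc}

We showed that mixtures of a fixed number of bounded-treewidth distributions can be learned in polynomial time, with no knowledge of their graphs and no condition on their parameters. The form of guarantee available for mixtures of product distributions thus extends to unknown views and to trees. The argument never attempts to identify the components globally. It finds polynomially many cells on which any two components either nearly coincide or can be separated.

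The result has two limits. First, the learner is improper: its output is a list of cells, each with a small mixture of models that have auxiliary variables. The change-point example rules out recovery of the true components. It does not rule out finding \emph{some} mixture of $k$ trees close to $P$, and we leave that question open. Second, the exponent is a polynomial of high degree in $k$ and $w$, so the procedure is not practical. Some growth of the exponent is unavoidable for statistical query algorithms, which need $n^{\Omega(\sqrt k)}$ time already for mixtures of product distributions \citep{Chen-2019}. We have not determined the best exponent, nor the smallest order of marginals for which Corollary~\ref{cor:ident} holds.

\appendix

\section{Proof of Proposition~\ref{prop:one}} \label{an:one}

We describe the algorithm for an arbitrary table $t$, and analyze it when $t$ is within $\theta$ of the local marginals of a positive $P$ with graph $G$. We write $V$ for the set of variables. If it is empty, there is nothing to do.

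\paragraph{Entropies.} Let $f(z)=-z\ln z$. Since $\int_0^1f'(z)^2\,dz=1$, the Cauchy--Schwarz inequality gives $|f(z)-f(z')|\leq|z-z'|^{1/2}$ on $[0,1]$. For $|W|\leq\ell$, the estimate $\sum_yf(t(W,y))$ is thus within $\zeta=q^\ell\sqrt\theta$ of $H(W)$. The resulting estimate $\hat I$ of a conditional mutual information involving at most $\ell$ variables is within $4\zeta$ of its value.

\paragraph{Partitions.} Let $|T|\leq w+2$. Say that distinct $u,v\in V\setminus T$ are \emph{linked} if $\hat I(u;v\mid T\cup Y)>4\zeta$ for some $Y\subseteq V\setminus(T\cup\{u,v\})$ with $|Y|\leq w$. Let $\pi_T$ be the common refinement of all bipartitions of $V\setminus T$ that separate no linked pair. Its blocks are the connected components of the graph of linked pairs, which is how we compute it.

If $u$ and $v$ lie in different connected components of $G-T$, then $I(u;v\mid T\cup Y)=0$ by (F1), so they are not linked. Each block of $\pi_T$ is therefore contained in a connected component of $G-T$. Conversely, if $u$ and $v$ lie in different blocks, then $I(u;v\mid T\cup Y)\leq8\zeta$ for every $Y$ as above.

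For $C\subseteq V$, define the total correlation
\[
 \TC(C)=\sum_{J\in\pi_T}H(C\cap J\mid T)-H(C\mid T).
\]
Adding to $C$ a variable of $T$ does not change it. Adding a variable $v$ of a block $J$ increases it by
\[
 H\bigl(v\mid(C\cap J)\cup T\bigr)-H(v\mid C\cup T)\geq0.
\]
Hence $\TC$ is nonnegative and nondecreasing. Add the variables of $V\setminus T$ in the order of (F2). The second entropy above is then $H(v\mid\pa(v)\cup T)$, and the first is at most $H(v\mid(\pa(v)\cap J)\cup T)$. The increment is thus at most
\[
 I\bigl(v;\pa(v)\setminus J\mid(\pa(v)\cap J)\cup T\bigr).
\]
By the chain rule, this is a sum of fewer than $n$ terms $I(v;u\mid T\cup Y)$ with $u\notin J$ and $|Y|\leq w$. It follows that
\begin{equation} \label{eq:tc}
 0\leq\TC(C)\leq\TC(V)\leq8n^2\zeta\qquad\text{for all }C\subseteq V.
\end{equation}

\paragraph{Recursion.} For disjoint $S,C\subseteq V$ with $|S|\leq2w+4$ and $C\neq\emptyset$, we build a conditional distribution $Q_{S,C}(x_C\mid x_S)$. The output is $Q_{\emptyset,V}$.

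Search for a set $T$ such that $|T|\leq w+2$, $T\cap C\neq\emptyset$, and each block of $\pi_T$ contains at most $w+2$ elements of $S$. If there is none, stop and output the uniform distribution. This does not happen for a valid table: the bag given by (F3), together with one element of $C$, is such a set.

For each block $J$ of $\pi_T$ that meets $C$, set $C_J=C\cap J$ and $S_J=T\cup(S\cap J)$. These sets are disjoint and $|S_J|\leq2w+4$, so $Q_{S_J,C_J}$ can be built recursively. Since $|S\cup T|\leq\ell$, we may normalize the entries $t(S\cup T,\cdot)$ for each $x_S$ into a distribution $\hat p(x_{T\setminus S}\mid x_S)$, taken uniform if these entries all vanish. Define
\begin{equation} \label{eq:rec}
 Q_{S,C}(x_C\mid x_S)=\sum_{x_{T\setminus(S\cup C)}}\hat p(x_{T\setminus S}\mid x_S)\prod_JQ_{S_J,C_J}(x_{C_J}\mid x_{S_J}).
\end{equation}
The variables of $T\setminus(S\cup C)$ are auxiliary copies, which are drawn in this call, passed to its subcalls and then discarded.

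The sets $C_J$ partition $C\setminus T$, which is a proper subset of $C$. There are thus at most $n$ calls. Equation~\eqref{eq:rec} is sampled from the root downwards. It is evaluated at a given configuration from the leaves upwards, by tabulating each $Q_{S,C}(x_C\mid\cdot)$ on $\Sigma^S$. All of this takes time $(nq)^{O(\ell)}$.

\paragraph{Error.} Let
\[
 e(S,C)=\sum_{x_S}P(x_S)\,\bigl\|Q_{S,C}(\cdot\mid x_S)-P(X_C=\cdot\mid x_S)\bigr\|_1.
\]
Marginalization does not increase $\|\cdot\|_1$, so it suffices to compare the summand of \eqref{eq:rec} with the true law of $X_{(T\setminus S)\cup C}$ given $x_S$. We do so in three steps.

First, replace $\hat p$ by $P(x_{T\setminus S}\mid x_S)$. For nonnegative vectors $a\neq0$ and $a'$, the distance between their normalized versions is at most $2\|a-a'\|_1/\|a\|_1$. This remains true with our convention when $a'=0$. The step therefore costs at most $2q^\ell\theta$.

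Second, replace each $Q_{S_J,C_J}$ by $P(x_{C_J}\mid x_{S_J})$. As $X_{S\cup T}$ now has its true law, this costs at most $\sum_Je(S_J,C_J)$.

Third, replace $\prod_JP(x_{C_J}\mid x_{S_J})$ by $P(x_{C\setminus T}\mid x_{S\cup T})$. The average Kullback--Leibler divergence of the latter from the former is
\[
 \sum_JH(C_J\mid S_J)-H(C\setminus T\mid S\cup T)=\TC(S\cup C)-\TC(S)\leq8n^2\zeta,
\]
by \eqref{eq:tc}. By the inequalities of Pinsker and Jensen, this step costs at most $4n\sqrt\zeta$.

Summing over all calls gives $e(\emptyset,V)\leq n(2q^\ell\theta+4n\sqrt\zeta)\leq L\theta^{1/4}$.

\section{Proof of Proposition~\ref{prop:tidy}} \label{an:tidy}

We mark nodes of the $k$ decomposition trees, starting with none. Whenever a node is marked, its bag is added to $A$. A \emph{zone} is a connected component of unmarked nodes in one of the trees. Its \emph{load} is the number of elements of the current set $A$ whose top, in that tree, lies in the zone. Let
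\[
 \Phi=\sum_{\text{zones}}\max(\text{load}-\kappa,0).
\]
If $A_0$ is the initial set, then initially $\Phi\leq k|A_0|$.

While some zone has load $\lambda>2\kappa$, use (F3) to mark a node that splits it into zones of load at most $\lambda/2$. Before the bag is added to $A$, the new zones contribute at most $\lambda-2\kappa$ to $\Phi$. Indeed, this is clear if none of them, or at least two of them, have load above $\kappa$. If exactly one does, the contribution is at most $\lambda/2-\kappa\leq\lambda-2\kappa$. The old zone contributed $\lambda-\kappa$, so the split lowers $\Phi$ by at least $\kappa$. Adding the bag raises $\Phi$ by at most $k(w+1)$.

Each step thus lowers $\Phi$ by at least $k^3(w+1)$. There are at most $|A_0|/(k^2(w+1))$ steps, and they add at most $|A_0|/k^2$ variables.

At the end, let $C$ be a connected component of $G_h-A$. The nodes whose bags meet $C$ form a subtree. It contains no marked node, and so lies in one zone. A neighbor $v$ of $C$ belongs to $A$ and to a bag of this zone. Either the top of $v$ lies in the zone, which holds for at most $2\kappa$ elements of $A$, or $v$ belongs to the bag of the parent of the highest node of the zone. Hence $C$ has at most $2\kappa+w+1=c$ neighbors.

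\section{Proof of Theorem~\ref{th:struct}} \label{an:struct}

Fix $x$. The \emph{gap} of a probe for a pair $\{h,h'\}$ of distinct components is $|a_h-a_{h'}|$. Set $\gamma_j=\rho^{k^2-j}$.

\paragraph{Construction of $A$.} Start with $A=\emptyset$, which is tidy, and label all pairs \emph{far}. In round $j=0,1,\dots$, consider for each far pair the probes that avoid $A$ and have gap greater than $\gamma_j$ for that pair. If every far pair has $m$ such probes with pairwise disjoint regions, stop. In particular, stop if no far pair is left.

Otherwise, choose a far pair that does not. By Proposition~\ref{prop:alon}, at most $2(w+1)d^2m$ vertices of $\Gamma$ meet the regions of all the probes considered for it. Add the corresponding variables to $A$, enlarge $A$ to a tidy set by Proposition~\ref{prop:tidy}, and relabel the pair \emph{near}. Since $A$ only grows, every probe that avoids $A$ at any later time has gap at most $\gamma_j$ for this pair.

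The process stops in some round $j\leq\binom k2$. Set $\gamma=\gamma_j$, so that $1/\Lambda\leq\gamma\leq\rho$. The final set $A$ is tidy, and
\[
 |A|\leq j\,(1+k^{-2})^j\,2(w+1)d^2m\leq2k^2(w+1)d^2m.
\]
As the thresholds of all earlier rounds are at most $\rho\gamma$, we have:
\begin{itemize}
 \item[(a)] for a near pair, every probe that avoids $A$ has gap at most $\rho\gamma$;
 \item[(b)] for a far pair, there are $m$ probes that avoid $A$, have gap greater than $\gamma$, and have pairwise disjoint regions.
\end{itemize}
Let $h,h',h''$ be distinct, with $\{h,h'\}$ and $\{h',h''\}$ near. By (a), every probe that avoids $A$ has gap at most $2\rho\gamma<\gamma$ for $\{h,h''\}$. By (b), this pair is not far. Being equal or near is thus an equivalence relation. Its classes are the groups, and we choose any representative in each.

\paragraph{Proof of (i).} Let $U\subseteq V\setminus A$ with $1\leq|U|\leq\ell$, and let $u\in\Sigma^U$. For each $h$, take the connected components of $G_h-A$ that meet $U$. Let $B$ be the union, over all $h$, of their neighborhoods. Then $B\subseteq A$, and $|B|\leq k\ell c=b$ because $A$ is tidy.

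These connected components are also those of $G_h-B$ that meet $U$. Hence $(U,u,B)$ is a probe that avoids $A$, and by (F1) its responses are $P_h(X_U=u\mid x_A)$. By (a), if $h$ is in the group of $r$, the local marginals of $P_h(\cdot\mid x_A)$ and $P_r(\cdot\mid x_A)$ differ by at most $\rho$. Both distributions are positive on $\Sigma^{V\setminus A}$ and have treewidth at most $w$, so Corollary~\ref{cor:two} gives (i).

\paragraph{Construction of $S$.} For each connected component $C$ of the region of a probe, the nodes whose bags meet $C$ form a subtree of the relevant decomposition. Take the bag at the highest node of this subtree. The \emph{guard} of the probe consists of these bags, viewed in $\Gamma$, together with all $k$ copies of $B$. It has at most $d(w+1)+kb$ vertices.

If the regions of two probes intersect, then one of the regions meets the guard of the other probe. Indeed, two of the subtrees just described then intersect, so the highest node of one belongs to the other.

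Create a slot $(r,h',i)$ for each representative $r$, each $h'$ outside the group of $r$, and each $i\in\{1,\dots,M\}$. There are at most $p$ slots. Independently for each slot, choose uniformly one of the $m$ probes given by (b) for the pair $\{r,h'\}$. The regions of these $m$ probes are disjoint. For two distinct slots, the region chosen for the first thus meets the guard chosen for the second with probability at most $(d(w+1)+kb)/m$. By the definition of $m$ and a union bound, there is a choice for which this happens for no ordered pair of distinct slots. Fix such a choice. The chosen regions are then pairwise disjoint.

Let $S$ be the union of $A$ and of the sets $B$ of all chosen probes. Then $|S|\leq|A|+pb\leq D$. Each chosen probe avoids $A$ by (b), its own set $B$ by definition, and the other sets $B$ because their copies lie in the guards. It therefore avoids $S$.

\paragraph{Proof of (ii).} Let $K$ be a group with representative $r$, and fix $i$. For $h'\notin K$, let $(U,u,B)$ be the probe in slot $(r,h',i)$, let $a_1,\dots,a_k$ be its responses, and set
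\[
 f_{h'}=\frac{\one_{\{X_U=u\}}-a_{h'}}{a_r-a_{h'}},\qquad g_i=\prod_{h'\notin K}f_{h'}.
\]
Since $|a_r-a_{h'}|>\gamma\geq1/\Lambda$, the function $g_i$ is a filter.

Let $W\subseteq V\setminus S$ with $|W|\leq\ell$. The variables of $W$ have at most $d$ copies in $\Gamma$, and the chosen regions are disjoint. For at least $M-d=d+1$ indices $i$, all probes used in $g_i$ therefore avoid $W$. Fix such an $i$, a component $h$, and $y\in\Sigma^W$.

For each probe $(U,u,B)$ used in $g_i$, we have $B\subseteq S$. Its set $R_h$ is disjoint from $S$, from $W$, and from the sets $U$ of the other probes. By (F1), given $X_S=x_S$, $X_W=y$ and the variables of the other probes, the event $X_U=u$ has probability $a_h$ under $P_h$. The factors of $g_i$ are thus independent under $P_h(\cdot\mid X_S=x_S,X_W=y)$, and $f_{h'}$ has mean
\[
 \frac{a_h-a_{h'}}{a_r-a_{h'}}=1+\frac{a_h-a_r}{a_r-a_{h'}}.
\]
If $h\notin K$, the factor $f_h$ has mean $0$, and so has $g_i$. If $h\in K$, then (a) and (b) show that each factor has mean within $\rho$ of $1$. The mean of $g_i$ is then within $(1+\rho)^k-1\leq2k\rho$ of $1$. This proves \eqref{eq:filter}.

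\section{Proof of Corollary~\ref{cor:ident}} \label{an:ident}

Let $\Delta=\sum_{h=1}^k\alpha_hP_h$, where the $\alpha_h$ are real with $\sum_h|\alpha_h|\leq1$ and the $P_h$ are positive. Let $\xi$ be the largest value of $|\Delta(s)|$ over cells $s$ of order at most $D+d$.

Apply Theorem~\ref{th:struct} at a point $x$, and let $s$ be the resulting cell. For a group $K$, let $g$ be a filter that satisfies \eqref{eq:filter} for $W=\emptyset$. It depends on at most $d$ variables and is bounded by $\Lambda^k$, so the sum of $g\one_s\Delta$ over $\Sigma^V$ is at most $q^d\Lambda^k\xi$ in absolute value. By \eqref{eq:filter}, this sum is within $2k\rho$ of the total mass of $\mu_K$. Using \eqref{eq:merge} first to bound $|\beta_K|$ and then to bound $\|\mu_K\|_1$, we get
\[
 \|\mu_K\|_1\leq q^d\Lambda^k\xi+2k\rho+4L\rho^{1/4}.
\]
We have $\one_s\Delta=\sum_K\mu_K$, and at most $N$ such cells cover $\Sigma^V$. Hence
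\begin{equation} \label{eq:ident}
 \|\Delta\|_1\leq Nk\bigl(q^d\Lambda^k\xi+2k\rho+4L\rho^{1/4}\bigr).
\end{equation}

Every distribution of treewidth at most $w$ is a limit of positive ones with the same decomposition: add a small constant to each factor and normalize. For fixed $\rho$, both sides of \eqref{eq:ident} are continuous in the $P_h$, so the inequality holds without positivity. If $\xi=0$, letting $\rho\to0$ gives $\Delta=0$. It remains to apply this to half the difference of the two mixtures. We may take for $D'(k,w)$ the value of $D+d$ for $2k$ components.

\section{Proof of Proposition~\ref{prop:cover}} \label{an:cover}

The parameters \eqref{eq:par} satisfy $\rho\leq1/(4k)$, $\sigma\leq1/16$ and $\theta\leq1$. Fix $x$, apply Theorem~\ref{th:struct}, and let $s=\{X_S=x_S\}$. Since $\one_sP=\sum_K\mu_K$, it suffices to show that each $\mu_K$ is within $\eta/k$ of a piece on $s$ or of zero.

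Fix a group $K$. Write $\beta=\beta_K\in[0,1]$ and $P^*=P_r(\cdot\mid x_S)$. By \eqref{eq:merge},
\[
 \|\mu_K-\beta P^*\|_1\leq2L\rho^{1/4}\leq\sigma.
\]
If $\beta<\sqrt\sigma$, then $\|\mu_K\|_1\leq\sqrt\sigma+\sigma\leq\eta/k$, and we are done.

Assume $\beta\geq\sqrt\sigma$. Round the values in the filters $g_1,\dots,g_M$ of $K$ towards zero to obtain grid filters. This changes each filter by at most $\rho$ at every point. Consider the table $t$ built from this tuple, and fix $(W,y)$. For the indices $i$ that satisfy \eqref{eq:filter},
\[
 \E_P\bigl[g_i\one_s\one_{\{X_W=y\}}\bigr]
 =\sum_h\alpha_hP_h(s,X_W=y)\,\E_{P_h}[g_i\mid s,X_W=y]
\]
is within $2k\rho$ of $\mu_K(X_W=y)$. Rounding and sampling add at most $\rho$ each. These indices form a strict majority, so the median satisfies
\[
 |t(W,y)-\beta P^*(X_W=y)|\leq(2k+2)\rho+2L\rho^{1/4}\leq3kL\rho^{1/4}=\sigma.
\]
In particular $|\hat\beta-\beta|\leq\sigma$, and so $\hat\beta\geq\sqrt\sigma/2$. It follows that
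\[
 \Bigl|\frac{t(W,y)}{\hat\beta}-P^*(X_W=y)\Bigr|\leq\frac{2\sigma}{\hat\beta}\leq\theta,
\]
and clipping preserves this bound. By Proposition~\ref{prop:one}, the distribution $Q$ obtained from this table satisfies $\|Q-P^*\|_1\leq L\theta^{1/4}\leq2L\sigma^{1/8}$. The corresponding piece then satisfies
\[
 \|\hat\beta Q-\mu_K\|_1\leq|\hat\beta-\beta|+\beta\|Q-P^*\|_1+\|\beta P^*-\mu_K\|_1
 \leq2\sigma+2L\sigma^{1/8}\leq3L\sigma^{1/8}=\frac\eta k.
\]

\section{Proof of Theorem~\ref{th:main}} \label{an:main}

\paragraph{Resources.} Call a quantity \emph{moderate} if it is at most $(nq/\epsilon)^{\poly(k,w)}$. The numbers $N$, $L$, $1/\eta$, $1/\rho$ and $\Lambda^k$ are moderate. So are the numbers of grid filters, of $M$-tuples of them, of candidates, and of pairs of candidates.

Filters are bounded by $\Lambda^k$, and candidates have mass at most $k$. By Hoeffding's inequality and a union bound, a moderate multiple of $\log(1/\delta)$ draws gives the accuracy required in Sections~\ref{ss:cand} and~\ref{ss:comp}. This number can be fixed in advance from $n,q,k,w,\epsilon,\delta$. By Proposition~\ref{prop:one}, candidates can be evaluated and simulated in moderate time, and membership in the sets \eqref{eq:scheffe} can therefore be decided in moderate time.

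\paragraph{Positive components.} With probability at least $1-\delta/2$, all estimates have the required accuracy. Assume that this is the case. If $Q$ is an accurate candidate on $s$, then $|Q(E)-P(E)|\leq\eta$ for every $E\subseteq s$, so $Q$ is accepted. By Proposition~\ref{prop:cover}, the cells $s_j$ cover $\Sigma^V$.

Let now $Q$ be any accepted candidate on a cell $s$, and let $Q'$ be an accurate candidate on a cell $s'$. Acceptance gives $|Q(E^\pm)-P(E^\pm)|\leq5\eta$. Accuracy gives
\[
 |Q'(E^+)-P(E^+)|+|Q'(E^-)-P(E^-)|\leq\eta.
\]
Consequently,
\[
 \sum_{x\in s\cap s'}|Q(x)-Q'(x)|=(Q-Q')(E^+)+(Q'-Q)(E^-)\leq11\eta,
\]
and $\sum_{x\in s\cap s'}|Q(x)-P(x)|\leq12\eta$. At most $N$ cells $s'$ with an accurate candidate cover $s$, so $\|Q-\one_sP\|_1\leq12N\eta$. By \eqref{eq:out},
\[
 \|F-P\|_1\leq\sum_j\|Q_j-\one_{s_j}P\|_1\leq12N^2\eta=\frac\epsilon2.
\]

\paragraph{General components.} Let $n_{\mathrm{s}}$ be the total number of samples. As in Appendix~\ref{an:ident}, there is a mixture $P'$ of $k$ positive distributions of treewidth at most $w$ with
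\[
 \|P-P'\|_1\leq\min(\epsilon/2,\ \delta/n_{\mathrm{s}}).
\]
The samples from $P$ and from $P'$ can be coupled so that they coincide with probability at least $1-\delta/2$. The positive case, applied to $P'$, then shows that $\|F-P\|_1\leq\epsilon$ with probability at least $1-\delta$.

\paragraph{Normalization and sampling.} On this event, $\|F\|_1$ is within $\epsilon$ of $1$. Hence $\|\hat P-P\|_1\leq2\epsilon$, which is the claimed bound in total variation. To evaluate $F(x)$, find $j(x)$ and evaluate $Q_{j(x)}$. To sample from $\hat P$, choose $j$ with probability proportional to $\|Q_j\|_1$ and draw $x$ from $Q_j/\|Q_j\|_1$. Keep $x$ if $j(x)=j$, and start again otherwise. A kept point has law proportional to $F$. Each trial succeeds with probability $\|F\|_1/\sum_j\|Q_j\|_1\geq1/(2kN)$, so the expected time is moderate.

\begin{thebibliography}{99}

\bibitem[Allman et al.(2009)]{Allman-2009}
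Allman, E.S., Matias, C., Rhodes, J.A., 2009. Identifiability of parameters in latent structure models with many observed variables. Annals of Statistics 37.

\bibitem[Alon(2002)]{Alon-2002}
Alon, N., 2002. Covering a hypergraph of subgraphs. Discrete Mathematics 257.

\bibitem[Anandkumar et al.(2012a)]{Anandkumar-2012a}
Anandkumar, A., Hsu, D., Kakade, S.M., 2012a. A method of moments for mixture models and hidden Markov models. Conference on Learning Theory.

\bibitem[Anandkumar et al.(2012b)]{Anandkumar-2012b}
Anandkumar, A., Hsu, D., Huang, F., Kakade, S.M., 2012b. Learning mixtures of tree graphical models. Advances in Neural Information Processing Systems.

\bibitem[Bhaskara et al.(2014)]{Bhaskara-2014}
Bhaskara, A., Charikar, M., Moitra, A., Vijayaraghavan, A., 2014. Smoothed analysis of tensor decompositions. Symposium on Theory of Computing.

\bibitem[Bhattacharyya et al.(2023)]{Bhattacharyya-2023}
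Bhattacharyya, A., Gayen, S., Price, E., Tan, V.Y.F., Vinodchandran, N.V., 2023. Near-optimal learning of tree-structured distributions by Chow and Liu. SIAM Journal on Computing 52.

\bibitem[Blum and Mitchell(1998)]{Blum-1998}
Blum, A., Mitchell, T., 1998. Combining labeled and unlabeled data with co-training. Conference on Computational Learning Theory.

\bibitem[Chechetka and Guestrin(2007)]{Chechetka-2007}
Chechetka, A., Guestrin, C., 2007. Efficient principled learning of thin junction trees. Advances in Neural Information Processing Systems.

\bibitem[Chen and Moitra(2019)]{Chen-2019}
Chen, S., Moitra, A., 2019. Beyond the low-degree algorithm: mixtures of subcubes and their applications. Symposium on Theory of Computing.

\bibitem[Chow and Liu(1968)]{Chow-1968}
Chow, C.K., Liu, C.N., 1968. Approximating discrete probability distributions with dependence trees. IEEE Transactions on Information Theory 14.

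\bibitem[Cryan et al.(2001)]{Cryan-2001}
Cryan, M., Goldberg, L.A., Goldberg, P.W., 2001. Evolutionary trees can be learned in polynomial time in the two-state general Markov model. SIAM Journal on Computing 31.

\bibitem[Daskalakis and Pan(2017)]{Daskalakis-2017}
Daskalakis, C., Pan, Q., 2017. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. Conference on Learning Theory.

\bibitem[Daskalakis and Pan(2021)]{Daskalakis-2021}
Daskalakis, C., Pan, Q., 2021. Sample-optimal and efficient learning of tree Ising models. Symposium on Theory of Computing.

\bibitem[Devroye and Lugosi(2001)]{Devroye-2001}
Devroye, L., Lugosi, G., 2001. Combinatorial Methods in Density Estimation. Springer.

\bibitem[Feldman et al.(2008)]{Feldman-2008}
Feldman, J., O'Donnell, R., Servedio, R.A., 2008. Learning mixtures of product distributions over discrete domains. SIAM Journal on Computing 37.

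\bibitem[Freund and Mansour(1999)]{Freund-1999}
Freund, Y., Mansour, Y., 1999. Estimating a mixture of two product distributions. Conference on Computational Learning Theory.

\bibitem[Lauritzen(1996)]{Lauritzen-1996}
Lauritzen, S.L., 1996. Graphical Models. Oxford University Press.

\bibitem[Marbac et al.(2015)]{Marbac-2015}
Marbac, M., Biernacki, C., Vandewalle, V., 2015. Model-based clustering for conditionally correlated categorical data. Journal of Classification 32.

\bibitem[Marrelec and Giron(2023)]{Marrelec-2023}
Marrelec, G., Giron, A., 2023. Inferring the finest pattern of mutual independence from data. arXiv:2306.12984.

\bibitem[Meil\u{a} and Jordan(2000)]{Meila-2000}
Meil\u{a}, M., Jordan, M.I., 2000. Learning with mixtures of trees. Journal of Machine Learning Research 1.

\bibitem[Narasimhan and Bilmes(2004)]{Narasimhan-2004}
Narasimhan, M., Bilmes, J., 2004. PAC-learning bounded tree-width graphical models. Conference on Uncertainty in Artificial Intelligence.

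\bibitem[Robertson and Seymour(1986)]{Robertson-1986}
Robertson, N., Seymour, P.D., 1986. Graph minors. II. Algorithmic aspects of tree-width. Journal of Algorithms 7.

\bibitem[Robertson and Seymour(1995)]{Robertson-1995}
Robertson, N., Seymour, P.D., 1995. Graph minors. XIII. The disjoint paths problem. Journal of Combinatorial Theory, Series B 63.

\end{thebibliography}

\end{document}
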